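\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\stat}{\mathrm{STAT}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Fit}{\textnormal{\textsc{Fit}}}
\newcommand{\Regress}{\textnormal{\textsc{Regress}}}
\newcommand{\hin}{h_{\mathrm{in}}}
\newcommand{\hout}{h_{\mathrm{out}}}

\title{Agnostically Learning Disjunctions by a Simple Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

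\begin{document}
\maketitle

\begin{abstract}
Diakonikolas, Kane and Ren proved that disjunctions over $\{0,1\}^n$ can be
agnostically learned to excess error $\eps$, under every distribution, with
complexity $2^{\tilde O(n^{1/3}\log(1/\eps))}$. The known proofs analyze a
random experiment that succeeds with tiny probability, and then amplify it.
We give a proof in which the learner is a deterministic recursion on a single
sample. Its error is bounded by one induction and its running time by one
pigeonhole argument. The same recursion runs in the Statistical Query model.
\end{abstract}

\section{Introduction}

Disjunctions, the ORs of Boolean variables and their negations, are easy to
learn when some disjunction labels every example correctly. This paper concerns
the agnostic model~\cite{Hau92,KSS94}, in which the labels are arbitrary and the
learner must predict them almost as well as the best disjunction does.

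\begin{definition}[Distribution-free Agnostic PAC Learning]
For a distribution $D$ on $\{0,1\}^n\times\{0,1\}$, write
$\err(h)=\pr_{(\bx,y)\sim D}[h(\bx)\ne y]$. An algorithm \emph{agnostically
learns} a class $\mathcal C$ to error $\eps$ with confidence $1-\delta$ if, for
every $D$, it uses i.i.d.\ examples from $D$ to find, with probability at least
$1-\delta$, a hypothesis $h$ with $\err(h)\le\opt+\eps$. Here
$\opt=\min_{f\in\mathcal C}\err(f)$.
\end{definition}

For many years the best bound for disjunctions, at constant $\eps$, was
$2^{\tilde O(n^{1/2})}$, obtained by $L_1$-polynomial regression~\cite{KKMS08}.
Diakonikolas, Kane and Ren~\cite[Theorem~1.2]{DKR25} lowered it to
$2^{\tilde O(n^{1/3}\log(1/\eps))}$ and gave two proofs. At about the same time,
Chen, Patel and Servedio~\cite{CPS25} obtained
$2^{n^{1/3}\mathrm{polylog}(n,1/\eps)}$. We give a simpler proof of the theorem
of~\cite{DKR25}, in the following form.

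\begin{theorem}[Main Result]\label{thm:main}
Let $n\ge2$ and $\eps,\delta\in(0,1/2]$. Disjunctions over $\{0,1\}^n$ can be
agnostically learned to error $\eps$ with confidence $1-\delta$ using time and
samples
\[
2^{O(n^{1/3}\log n\,\log(1/\eps))}\cdot\poly(\log(1/\delta)).
\]
The learner is deterministic given its sample, and its hypothesis is a
polynomial threshold function of degree $O(n^{1/3}\log(1/\eps))$.
\end{theorem}

The proof relies only on textbook material: the VC inequality, linear
programming, and the formula for Chebyshev polynomials.

\paragraph{Discussion}
All three earlier proofs, like ours, handle examples of low Hamming weight by
Chebyshev approximation and $L_1$-regression. That step is standard. The work
lies in reducing to low weight, and this is the part we simplify.

The first learner of~\cite{DKR25} repeatedly guesses a high-weight example on
which the best disjunction vanishes. A three-case analysis shows that this gives
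a weak learner with small probability; repetition and an agnostic boosting
theorem finish the proof. Their second learner guesses frequent variables of the
best disjunction. It interleaves these guesses with regressions on conditional
distributions, joins the pieces into a decision list, and again needs repetition
and a final selection. The learner of~\cite{CPS25}, which we regard as the
simplest of the three, conditions $D$ on a Hamming ball defined by $n^{1/3}$
random examples. One shows that the ball is useful with probability roughly
$\eps^{n^{1/3}}$, learns under the conditional distribution, repeats, and tests
the resulting hypotheses.

Our reduction is a statement about an arbitrary finite list of examples. It
needs no estimate of a success probability, no sampling from conditional
distributions, no repetition or validation sample, and no boosting. The
distribution $D$ enters once, at the end, through the VC inequality.

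\subsection{Technical Overview}

\paragraph{Sample-Based Agnostic Learner}
The best monotone disjunction on a sample can be found by brute force: choose a
variable $\bx_i$ and try both leaving it out and putting it in. In either case
we are done with the variable. In the second case we are also done with every
example that has $\bx_i=1$, since the prediction there is now $1$.

We make two changes to this search. Call an example \emph{heavy} if more than
$r$ of the undecided variables equal $1$ on it. First, we branch on the variable
that is most frequent \emph{among the heavy examples}. Putting it in removes at
least an $r/n$ fraction of them, and leaving it out creates no new ones. Second,
once the heavy examples are only about an $\eps$ fraction of the original
sample, we ignore them and run $L_1$-regression of degree
$O(\sqrt r\log(1/\eps))$ on the rest. Each path of the search then puts in only
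$O((n/r)\log(1/\eps))$ variables, however large the sample is. The choice
$r=n^{2/3}$ balances the two quantities.

Branching on the variable that occurs in the most wide clauses or terms is an
old idea. It appears in proof complexity~\cite{CEI96} and in Bshouty's
decomposition of DNF formulas~\cite{Bsh96}, which Klivans and
Servedio~\cite{KS04} combined with Chebyshev polynomials to get the exponent
$1/3$ for DNF. We apply it to the sample, viewing an example $\bx$ as the clause
``some $i$ with $\bx_i=1$ is in the disjunction.'' In agnostic learning the
closest precursor is the second learner of~\cite{DKR25}, which also removes the
examples covered by a frequent variable. It measures frequency among \emph{all}
remaining examples. Markov's inequality then guarantees low weight for only a
constant fraction of them, so the process must continue after each regression.
Measuring frequency among the heavy examples lets one regression finish each
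path.

\paragraph{SQ Agnostic Learner}
The search makes its decisions by counting examples, so it can use statistical
queries instead. This recovers the Statistical Query (SQ) version of the
theorem~\cite[Theorem~4.2]{DKR25}. That version, with the lower bound
of~\cite{GKK20}, is what separates general from correlational statistical
queries in agnostic learning.

\paragraph{Organization}
Section~\ref{sec:prelims} sets up the standard tools, and
Section~\ref{sec:main} proves Theorem~\ref{thm:main}. Section~\ref{sec:sq} and
the appendix treat the SQ model and are not needed for the main result.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation}
For $S\subseteq[n]$, let $W_S(\bx)=\sum_{i\in S}\bx_i$, and let
$f_S(\bx)=\Ind[W_S(\bx)>0]$ be the monotone disjunction on $S$. Collections of
examples are multisets, and $M_P(h)$ is the number of $(\bx,y)\in P$ with
$h(\bx)\neq y$. A \emph{degree-$d$ polynomial threshold function} (PTF) has the
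form $\Ind[p(\bx)>t]$, where $p$ is a real polynomial of degree at most $d$.
Given an accuracy parameter $\gamma\in(0,1/2)$, we set throughout
\begin{equation}\label{eq:params}
r=\lceil n^{2/3}\rceil,\qquad
d=\lceil\sqrt r\,\log_2(2/\gamma)\rceil,\qquad
k=\lceil (n/r)\ln(1/\gamma)\rceil .
\end{equation}
Thus $r\le n$, and both $d$ and $k$ are $O(n^{1/3}\log(1/\gamma))$.

\paragraph{Probability Basics}
We use uniform convergence in its usual form; see~\cite[Theorem~6.8]{SB14}.

\begin{fact}[VC Inequality]\label{fct:vc}
There is an absolute constant $C$ with the following property. If $\mathcal H$
has VC-dimension at most $v$ and $P$ consists of
$m\ge C(v+\ln(1/\delta))/\gamma^2$ i.i.d.\ examples from $D$, then with
probability at least $1-\delta$ we have $|M_P(h)/m-\err(h)|\le\gamma$ for all
$h\in\mathcal H$.
\end{fact}

Degree-$d$ PTFs are homogeneous halfspaces in at most $(n+1)^d$ monomials, so
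their VC-dimension is at most $(n+1)^d$.

\paragraph{Approximate Degree and $L_1$-Regression}
The next two lemmas are known, and we prove them for completeness. The first is
the Chebyshev approximation of OR~\cite{NS94}, which~\cite{DKR25,CPS25} also
apply to inputs of low weight. The second is from~\cite{KKMS08}.

\begin{lemma}\label{lem:cheb}
For every $S\subseteq[n]$ there is a polynomial $p_S$ of degree at most $d$, in
the variables of $S$, such that $|p_S(\bx)-f_S(\bx)|\le\gamma$ for all
$\bx\in\{0,1\}^n$ with $W_S(\bx)\le r$.
\end{lemma}

\begin{proof}
The Chebyshev polynomial
$T_d(z)=\frac12\big((z+\sqrt{z^2-1})^d+(z-\sqrt{z^2-1})^d\big)$ satisfies
$|T_d|\le1$ on $[-1,1]$. Since $1+u\ge2^u$ on $[0,1]$, it also satisfies
$T_d(1+1/r)\ge\frac12(1+1/\sqrt r)^d\ge\frac12\,2^{d/\sqrt r}\ge1/\gamma$. Put
\[
p_S(\bx)=1-\frac{T_d\big(1+(1-W_S(\bx))/r\big)}{T_d(1+1/r)} .
\]
This is $0$ if $W_S(\bx)=0$, and is within $\gamma$ of $1$ if
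$1\le W_S(\bx)\le r$.
\end{proof}

\begin{lemma}\label{lem:regress}
Given a multiset $L$ of examples, a deterministic procedure $\Regress(L)$ finds,
in time $\poly(|L|,(n+1)^d)$, a degree-$d$ PTF $h$ with
$M_L(h)\le\min_{\deg p\le d}\sum_{(\bx,y)\in L}|p(\bx)-y|$.
\end{lemma}

\begin{proof}
Find a minimizer $p$ by linear programming. For $t$ uniform in $[0,1)$, the
function $\Ind[p(\bx)>t]$ errs on $(\bx,y)$ only if $t$ lies between $p(\bx)$
and $y$, which has probability at most $|p(\bx)-y|$. So some $t$ meets the
bound, and it is enough to try $t=0$ and the values of $p$ on $L$.
\end{proof}

\section{Sample-based Agnostic Learner}\label{sec:main}

We may restrict attention to monotone disjunctions. Indeed, adding the features
$1-\bx_1,\dots,1-\bx_n$ makes every disjunction monotone and only doubles $n$,
and a degree-$d$ PTF in the new features is a degree-$d$ PTF in the old ones.

The learner runs Algorithm~\ref{alg:fit} on a sample of $m$ examples, starting
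with $I=[n]$. The numbers $n,m,\gamma$ and the parameters~\eqref{eq:params} stay
fixed during the recursion.

\begin{algorithm}[ht]
\caption{$\Fit(P,I)$}\label{alg:fit}
\textbf{Input:} A multiset $P$ of at most $m$ examples and a set
$I\subseteq[n]$ of undecided variables.
\begin{algorithmic}[1]
\State Let $H=\{(\bx,y)\in P: W_I(\bx)>r\}$ be the heavy examples.
\State If $|H|\le\gamma m$, \textbf{return} $\Regress(P\setminus H)$.
       \label{line:stop}
\State Choose $i\in I$ that equals $1$ on the most examples of $H$, and let
       $P'=\{(\bx,y)\in P:\bx_i=0\}$.\label{line:pick}
\State Let $\hout=\Fit(P,I\setminus\{i\})$ and
       $\hin=\bx_i\vee\Fit(P',I\setminus\{i\})$.
\State \textbf{Return} whichever of $\hout$ and $\hin$ makes fewer mistakes on
       $P$.\label{line:best}
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Error]\label{lem:error}
$\Fit(P,I)$ returns a degree-$d$ PTF $h$ such that
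$M_P(h)\le M_P(f_S)+2\gamma m$ for every $S\subseteq I$.
\end{lemma}

\begin{proof}
We induct on $|I|$. Suppose the call returns in Line~\ref{line:stop}, as it must
if $I=\emptyset$. Every example in $P\setminus H$ has
$W_S(\bx)\le W_I(\bx)\le r$, so Lemmas~\ref{lem:regress} and~\ref{lem:cheb} give
\[
M_P(h)\le |H|+\sum_{(\bx,y)\in P\setminus H}|p_S(\bx)-y|
\le\gamma m+M_P(f_S)+\gamma m .
\]

Now suppose the call branches on $i$. If $i\notin S$, then $\hout$ meets the
bound by induction. If $i\in S$, then $\hin$ and $f_S$ both equal $1$ on
$P\setminus P'$, while on $P'$ they equal $\Fit(P',I\setminus\{i\})$ and
$f_{S\setminus\{i\}}$ respectively. So $\hin$ meets the bound by induction.
Both candidates are degree-$d$ PTFs, because
$\bx_i\vee\Ind[p(\bx)>t]=\Ind[p(\bx)+K\bx_i>t]$ on $\{0,1\}^n$ for large
enough $K$.
\end{proof}

\begin{lemma}[Running Time]\label{lem:time}
The recursion tree of $\Fit(P,[n])$ has at most $(n+1)^k$ leaves.
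\end{lemma}

\begin{proof}
In Line~\ref{line:pick}, each example of $H$ has more than $r$ ones among the at
most $n$ variables of $I$. Hence the chosen variable equals $1$ on at least an
$r/n$ fraction of $H$. Neither recursive call creates heavy examples, and the
``in'' call discards this fraction. After $k$ ``in'' steps we therefore have
$|H|\le(1-r/n)^km\le\gamma m$, and the recursion stops.

So a path from the root to a leaf has at most $n$ steps, at most $k$ of which
are ``in'' steps. Their positions determine the leaf, and there are
$\sum_{j\le k}\binom nj\le(n+1)^k$ choices for these positions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $\gamma=\eps/4$, draw a sample $P$ of size
$m=\lceil C((n+1)^d+\ln(1/\delta))/\gamma^2\rceil$, and output
$h=\Fit(P,[n])$. Let $f_S$ be an optimal disjunction for $D$. Both $h$ and $f_S$
are degree-$d$ PTFs. By Fact~\ref{fct:vc} and Lemma~\ref{lem:error}, with
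probability at least $1-\delta$,
\[
\err(h)\le M_P(h)/m+\gamma\le M_P(f_S)/m+3\gamma\le\opt+4\gamma=\opt+\eps .
\]
By Lemma~\ref{lem:time} there are fewer than $2(n+1)^k$ calls. Each takes time
$\poly(m,(n+1)^d)$, since every hypothesis is the OR of at most $n$ variables
and one output of $\Regress$. As $d,k=O(n^{1/3}\log(1/\eps))$, the stated
complexity follows.
\end{proof}

\section{Statistical Query Agnostic Learner}\label{sec:sq}

\begin{definition}[SQ Model~\cite{Kea98}]
An SQ algorithm receives no examples. It may submit functions
$q:\{0,1\}^n\times\{0,1\}\to[-1,1]$ to an oracle $\stat_D(\tau)$, which replies
with some number in $[-1,1]$ that is within $\tau$ of $\E_D[q(\bx,y)]$.
\end{definition}

\begin{theorem}\label{thm:sq}
Let $n\ge2$ and $\eps\in(0,1/2]$. A deterministic algorithm with access to
$\stat_D(\tau)$ agnostically learns disjunctions to error $\eps$, where the
running time, the number of queries and $1/\tau$ are all
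$2^{O(n^{1/3}\log n\,\log(1/\eps))}$.
\end{theorem}

For $U\subseteq\{0,1\}^n$, write $\mu(U)=\pr_D[\bx\in U]$ and
$\err_U(h)=\pr_D[\bx\in U,\ h(\bx)\ne y]$. Let $N\le(n+1)^d$ be the number of
multilinear monomials of degree at most $d$. Put $B=2^{d+1}$ and
$\tau=\gamma/(4NB)$, so that $\tau\le\gamma/(4n)$. It is well known that
$L_1$-regression can be carried out with statistical queries.
Appendix~\ref{app:sq} proves the form we need.

\begin{lemma}\label{lem:sqregress}
Let $I\subseteq[n]$, and let $L\subseteq\{\bx:W_I(\bx)\le r\}$ be given by a
$\poly(n)$-time membership test. Using $\stat_D(\tau)$, one can find in
deterministic time $\poly(N,B,1/\gamma)$ a hypothesis $h$ with
$\err_L(h)\le\err_L(f_S)+4\gamma$ for every $S\subseteq I$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Reduce to monotone disjunctions as before, and set $\gamma=\eps/8$. Run
Algorithm~\ref{alg:fit} with a subcube $U$ in place of $P$, starting from
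$U=\{0,1\}^n$. Thus $H=\{\bx\in U:W_I(\bx)>r\}$, and $P'$ becomes
$\{\bx\in U:\bx_i=0\}$. Replace the counts by queries of tolerance $\tau$ as
follows. In Line~\ref{line:stop}, stop if the estimate of $\mu(H)$ is at most
$2\gamma$, and apply Lemma~\ref{lem:sqregress} to $L=U\setminus H$. In
Line~\ref{line:pick}, maximize the estimate of $\pr_D[\bx\in H,\ \bx_i=1]$. In
Line~\ref{line:best}, compare the estimates of $\err_U$.

At a leaf $\mu(H)\le3\gamma$, so $\err_U(h)\le\err_U(f_S)+7\gamma$ for all
$S\subseteq I$. Each comparison loses at most $2\tau$. The induction of
Lemma~\ref{lem:error} therefore gives
$\err_U(h)\le\err_U(f_S)+7\gamma+2\tau|I|$ at every node. At the root this
yields $\err(h)\le\opt+\eps$.

At an internal node $\mu(H)>\gamma$, so the chosen variable satisfies
\[
\pr_D[\bx\in H,\ \bx_i=1]\ \ge\ \frac rn\,\mu(H)-2\tau\ \ge\ \frac r{2n}\,\mu(H).
\]
After $2k$ ``in'' steps we have $\mu(H)\le(1-r/(2n))^{2k}\le\gamma$, and the
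recursion stops. As in Lemma~\ref{lem:time}, there are at most $(n+1)^{2k}$
leaves. Each call costs $\poly(N,B,1/\gamma)$, which gives the stated bounds.
\end{proof}

\section{Conclusions and Open Problems}

The bound $2^{\tilde O(n^{1/3}\log(1/\eps))}$ follows from brute-force search,
once the variables are taken in a greedy order and the search is finished early
by $L_1$-regression. We have not improved the exponent $1/3$. The same exponent
arises when a sparsification step is followed by quantum search in protocols for
set disjointness under product distributions~\cite[Section~4.1]{BGK15}. For that
problem a different protocol achieves $\tilde O(n^{1/4})$ at constant
error~\cite[Theorem~1]{BGK15}. Is there a corresponding agnostic learner that
runs in time $2^{\tilde O(n^{1/4})}$ for constant $\eps$?

\appendix

\section{Omitted Proof from Section~\ref{sec:sq}}\label{app:sq}

\begin{proof}[Proof of Lemma~\ref{lem:sqregress}]
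We use the standard projected subgradient method. For $c\in[-B,B]^N$, define
\[
p_c(\bx)=\sum_{|A|\le d}c_A\prod_{i\in A}\bx_i,\qquad
F(c)=\E_D\big[\Ind[\bx\in L]\,|p_c(\bx)-y|\big].
\]

Fix $S\subseteq I$. We first exhibit a good point of $[-B,B]^N$. Write $p_S$ in
multilinear form and drop its monomials of degree above $r$, which vanish on
$L$. By M\"obius inversion, each remaining coefficient is a signed sum of at
most $2^d$ values of $p_S$ at points of weight at most $r$. Those values have
magnitude at most $2$ by Lemma~\ref{lem:cheb}. So the coefficient vector $c^*$
lies in $[-B,B]^N$, and $F(c^*)\le\err_L(f_S)+\gamma$.

The function $F$ is convex, and it has a subgradient with coordinates
\[
g_A(c)=\E_D\Big[\Ind[\bx\in L]\;\mathrm{sign}(p_c(\bx)-y)\prod_{i\in A}\bx_i\Big],
\]
each of which can be estimated by one query. Let $J=\lceil2NB/\gamma\rceil^2$,
$\eta=B/\sqrt J$ and $c^1=0$. For $j=1,\dots,J$, let $\hat g^j\in[-1,1]^N$ be
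the oracle's estimate of $g(c^j)$, and let $c^{j+1}$ be the Euclidean projection
of $c^j-\eta\hat g^j$ onto $[-B,B]^N$. Then
\[
\|c^{j+1}-c^*\|^2\le\|c^j-c^*\|^2-2\eta\langle\hat g^j,c^j-c^*\rangle+\eta^2N .
\]
Summing over $j$ and using $\|c^*\|^2\le NB^2$ gives
$\frac1J\sum_{j\le J}\langle\hat g^j,c^j-c^*\rangle\le NB/\sqrt J\le\gamma/2$.
Replacing $\hat g^j$ by $g(c^j)$ changes each inner product by at most
$2NB\tau=\gamma/2$. By convexity, the average $\bar c$ of $c^1,\dots,c^J$
satisfies $F(\bar c)\le F(c^*)+\gamma\le\err_L(f_S)+2\gamma$.

Finally, let $s=\lceil1/\gamma\rceil$ and consider the hypotheses
$h_t=\Ind[p_{\bar c}(\bx)>t]$ for $t\in\{0,1/s,\dots,(s-1)/s\}$. The fraction of
them that err on $(\bx,y)$ is at most $|p_{\bar c}(\bx)-y|+\gamma$. So one of
them has $\err_L(h_t)\le F(\bar c)+\gamma$. Choosing $t$ by querying each
$\err_L(h_t)$ loses at most $2\tau\le\gamma$ more. The procedure does not depend
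on $S$, so the bound holds for all $S\subseteq I$.
\end{proof}

\end{document}
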